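# Sharp Commitment-Delay Rates for Mixed Strategies in Zero-Sum Linear-Quadratic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon zero-sum linear-quadratic differential games in which the players randomize at common sampling instants, hold their actions, and obey state-proportional second-moment bounds. Xu, Xi and He bounded the value error and the suboptimality gaps by $\mathcal O(\bar\pi^{1/2})$, where $\bar\pi$ is the largest commitment delay. Their analysis uses an actuation-capacity condition and, for the value, a Lipschitz hypothesis on an unknown saddle point. We remove both hypotheses and double the exponent. For positive definite control weights and arbitrary capacities, the upper and lower mixed values are within $\mathcal O(\bar\pi)$ of the value of a deterministic limit game. For small delays, pure Markov strategies built from that value have gap $\mathcal O(\bar\pi)$ against randomizing opponents. Under the capacity condition, both bounds improve to $\mathcal O(\bar\pi^2)$. Examples show that both value exponents are sharp, and that the gap exponents are sharp for the strategies considered. Finally, when the gains of a finite matrix recursion respect the capacities, we obtain an exact mixed saddle point in closed form.

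## I. Introduction

A zero-sum linear-quadratic differential game (ZSLQDG) with unrestricted feedback is solved by a Riccati equation whenever that equation has a solution on the whole horizon [4]. A digital controller, however, acts at sampling instants and is committed to its action until the next one. During this *commitment delay* the opponent can surprise it, so randomization may be useful.

Xu, Xi and He [1] formulated this sampled game with unbounded actions whose second moments are at most $\gamma_i^2|x|^2$. They replaced it by a stochastic differential game with matching moments, which they solved through a generalized Riccati differential equation (GRDE). Their main results [1, Theorems 4 and 5] bound the value error and the suboptimality gaps by $\mathcal O(\bar\pi^{1/2})$.

### A. Motivations

The analysis in [1] requires the Riccati gains to fit within the capacities $\gamma_i$. It therefore does not cover the saturated regime, where the value need not be quadratic or smooth. The value bound also assumes that the original game has a saddle point with Lipschitz moments, which is hard to check without solving the game. In addition, [1] leaves open the correct order of the error and the form of an exact saddle point.

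### B. Challenges

Two effects suggest a square-root loss in the saturated regime. First, regularizing a Lipschitz value at scale $\varepsilon$ usually costs $\varepsilon+\bar\pi/\varepsilon$. Second, a randomizing opponent can move the state by a martingale of size $\bar\pi^{1/2}$. Its realized actions are unbounded, so they cannot be treated as controls of the limit game.

We handle both effects with one envelope of the limit value. It stores the opponent's recent mean action and its accumulated noise in two separate variables. The penalty on these variables is paid for by the opponent's own control cost.

### C. Contributions

- **First order for all capacities.** Assuming only positive definite control weights, we prove an $\mathcal O(\bar\pi)$ value error. For small delays we construct pure Markov strategies with gap $\mathcal O(\bar\pi)$ (Theorem 1).
- **Second order under the capacity condition.** Both errors are then $\mathcal O(\bar\pi^2)$, with no Lipschitz hypothesis. This applies to the value and strategies of [1] themselves (Theorem 2 and Corollary 1).
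- **Exact saddle points.** A matrix recursion solves the sampled game whenever it admits gains within the capacities. This holds for all small delays if the capacity condition is strict (Theorem 3).
- **Sharpness.** Both value exponents are attained. In general no pair of pure strategies has gap $o(\bar\pi)$, and the gap of the sampled Riccati feedback can be of exact order $\bar\pi^2$ (Theorem 4).

**Table I. Guarantees for the sampled game.**

| Result | Additional hypotheses | Strategy | Value error | Gap |
|---|---|---|---|---|
| [1] | capacity; Lipschitz saddle point for the value | GRDE moments | $\mathcal O(\bar\pi^{1/2})$ | $\mathcal O(\bar\pi^{1/2})$ |
| Theorem 1 | none | envelope feedback (small $\bar\pi$) | $\mathcal O(\bar\pi)$ | $\mathcal O(\bar\pi)$ |
| Theorem 2, Corollary 1 | capacity | sampled Riccati or GRDE gains | $\mathcal O(\bar\pi^2)$ | $\mathcal O(\bar\pi^2)$ |
| Theorem 3 | discrete capacity | linear feedback plus a random sign | $0$ | $0$ |

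### D. Related Works

Convergence of mixed values under vanishing delays is established for compact action sets in [5], [6]. The weak-approximation method of [1] was developed in [2], [3]. As summarized in [1, Table I], the bounds of [2] concern compact action sets and contain implementation errors in addition to an $\mathcal O(\bar\pi)$ term.

For general first-order Hamilton–Jacobi equations with Lipschitz solutions, the classical approximation exponent is $1/2$ [7]. Error estimates for stepwise minimax constructions in pure strategies appear in [8]. First-order bounds for one-player problems with regular controls appear in [9], and Riccati theory for one-player sampled problems in [10].

Several ideas used below are classical. Answering a delayed copy of the opponent's control is a standard device for separated dynamics [11]. Choosing a feedback at a nearby auxiliary point comes from the extremal shift of Krasovskii and Subbotin [12] and its quasi-gradient and proximal forms [13], [14]. Our addition is the two-variable envelope, which gives a memoryless first-order guarantee against actions bounded only in mean square.

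Theorem 2 rests on the usual completion of squares [4]. Theorem 3 carries the eigenvector variance rule of [1] from the surrogate to the original game. Stagewise multipliers also occur in deterministic minimax control [15]. The example in which randomization helps is a sampled version of Isaacs's instantaneous mixing on a dispersal surface [16].

**Organization.** Section II states the problem. Section III introduces the limit game and the envelope. Section IV gives the strategies and their guarantees, Section V treats sharpness, and Section VI concludes. The longer proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|u|_R^2=u^\top Ru$. For a partition $\pi=\{t_0<\dots<t_N=T\}$, put $h_k=t_{k+1}-t_k$, $\bar\pi=\max_kh_k$ and $x_k=x(t_k)$. Partitions need not be equispaced. The *data* are the system and cost matrices, the capacities, and an upper bound on $T-t_0$. Constants $C$ depend only on the data and may change from line to line.

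## II. Problem Formulation

### A. Dynamics and Cost

The state $x\in\mathbb R^d$ and the controls $u\in\mathbb R^{d_1}$, $v\in\mathbb R^{d_2}$ satisfy
$$
\dot x=f(x,u,v):=Ax+B_1u+B_2v,\qquad x(t_0)=x_0 .
$$
Player 1 minimizes and Player 2 maximizes
$$
J=\mathbb E\Big[\int_{t_0}^T\ell(x,u,v)\,dt+x(T)^\top Q_Tx(T)\Big],\qquad
\ell=x^\top Qx+|u|_{R_1}^2-|v|_{R_2}^2 .
$$

**Assumption 1 (Weights).** $Q$ and $Q_T$ are symmetric, and $R_1,R_2$ are positive definite.

This assumption holds throughout. Unlike [1], we need no definiteness of $Q,Q_T$, stabilizability or detectability. The class of games is therefore closed under exchanging the players and replacing $J$ by $-J$.

### B. Admissible Mixed Strategy

**Definition 1 (Admissible strategies [1]).** Fix $\gamma_1,\gamma_2>0$. Admissible strategies $\alpha=(\mu_k)$ and $\beta=(\nu_k)$ are sequences of Borel probability kernels with
$$
\int|u|^2\mu_k(du\mid x)\le\gamma_1^2|x|^2,\qquad
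\int|v|^2\nu_k(dv\mid x)\le\gamma_2^2|x|^2 .
$$
At time $t_k$, the actions $u_k\sim\mu_k(\cdot\mid x_k)$ and $v_k\sim\nu_k(\cdot\mid x_k)$ are drawn independently and held on $[t_k,t_{k+1})$. A strategy is *pure* if all its kernels are Dirac measures.

**Lemma 1 (Basic estimates).** Hold $(u,v)$ for a time $h$, starting from $x$. Let $x'$ be the final state, $c$ the integrated running cost, and $n=|x|+|u|+|v|$. Then
$$
\sup_s|x(s)-x|\le Chn,\quad |x'-x-hf(x,u,v)|\le Ch^2n,\quad |c-h\ell(x,u,v)|\le Ch^2n^2. \tag{1}
$$
Every admissible pair satisfies $\max_k\mathbb E|x_k|^2\le C|x_0|^2$ and $|J|\le C|x_0|^2$.

*Proof.* Variation of constants gives (1), and hence $|x'|^2\le|x|^2+Chn^2$. Admissibility gives $\mathbb E[n^2\mid x]\le C|x|^2$. Thus $\mathbb E|x_{k+1}|^2\le(1+Ch_k)\mathbb E|x_k|^2$, and the remaining claims follow. ∎

### C. Problems of Interest

Define
$$
V_+^\pi=\inf_\alpha\sup_\beta J(\alpha,\beta),\qquad V_-^\pi=\sup_\beta\inf_\alpha J(\alpha,\beta),
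$$
$$
\operatorname{Gap}(\alpha,\beta)=\sup_{\beta'}J(\alpha,\beta')-\inf_{\alpha'}J(\alpha',\beta),
$$
where all strategies are admissible. The gap is the sum of the two nonnegative gaps in [1, Theorem 5], so it bounds each of them.

We seek the rate at which $V_\pm^\pi$ converge, strategies with small gap, and conditions for an explicit saddle point. We bound the upper and lower values together, so no existence theorem for the sampled game is needed.

## III. Limit Game and Delay Envelope

### A. The Limit Game

In the limit game the players choose measurable functions $a(\cdot)$, $b(\cdot)$ with values in the closed unit balls. The dynamics and running cost are
$$
\dot y=f(y,\gamma_1|y|a,\gamma_2|y|b),\qquad \ell(y,\gamma_1|y|a,\gamma_2|y|b), \tag{2}
$$
and the terminal cost is unchanged. The two controls enter separately, so the game has a value $V(t,x)$ in nonanticipative strategies (see Appendix A). It satisfies $V(T,x)=x^\top Q_Tx$ and, in the viscosity sense,
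$$
-\partial_tV=\min_{|u|\le\gamma_1|x|}\ \max_{|v|\le\gamma_2|x|}\{\ell(x,u,v)+\nabla V\cdot f(x,u,v)\}.
$$

**Lemma 2 (Properties of the limit value).**

(i) $V(t,0)=0$, and for a constant $L>0$ depending only on the data,
$$
|V(t,x)-V(t,y)|\le L(|x|+|y|)|x-y|. \tag{3}
$$

(ii) Let $|y-x|\le\kappa\bar\pi|x|$ and $|w|\le\gamma_2|x|$. Then
$$
\min_{|u|\le\gamma_1|x|}\big\{h_k\ell(x,u,w)+V(t_{k+1},y+h_kf(x,u,w))\big\}\le V(t_k,y)+C_\kappa h_k\bar\pi|x|^2, \tag{4}
$$
where $C_\kappa$ depends only on $\kappa$ and the data.

*Proof.* Part (i) follows from Grönwall's inequality. For (ii), we average a nearly optimal reply to a constant control. See Appendix A. ∎

### B. Design of the Envelope

**Definition 2 (Delay envelope).** For Player 1, let
$$
W(t,x)=\min_{|w|\le\gamma_2|x|,\ \zeta\in\mathbb R^{d_2}}
\Big\{V\big(t,x-\bar\pi B_2(w+\zeta)\big)+\bar\pi|w|_{R_2}^2+\bar\pi|\zeta|_{R_2}^2\Big\}. \tag{5}
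$$

The variable $w$ represents a mean action of the opponent that has not yet been answered. The unconstrained variable $\zeta$ absorbs the opponent's noise. Set
$$
\pi_0=\min_{i=1,2}\frac{\lambda_{\min}(R_i)}{1+2L\|B_i\|^2}.
$$

**Lemma 3 (Envelope bounds).** If $\bar\pi\le\pi_0$, the minimum in (5) is attained, every minimizer has $|\zeta|\le C|x|$, and
$$
0\le V(t,x)-W(t,x)\le C\bar\pi|x|^2. \tag{6}
$$

*Proof.* Let $\Phi(w,\zeta)$ be the expression in braces. Put $r=\lambda_{\min}(R_2)$ and $y_0=x-\bar\pi B_2w$, so that $|y_0|\le C|x|$. By (3) and $\bar\pi L\|B_2\|^2\le r/2$,
$$
\Phi(w,\zeta)-\Phi(w,0)\ge\bar\pi|\zeta|\Big(\frac r2|\zeta|-2L\|B_2\||y_0|\Big).
$$
The right side is positive when $|\zeta|>C|x|$. The minimization is therefore over a compact set, on which (3) gives $\Phi\ge V(t,x)-C\bar\pi|x|^2$. The choice $w=\zeta=0$ gives $W\le V$. ∎

## IV. Near-Optimal and Optimal Strategies

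### A. Synthesis for Arbitrary Capacities

**Algorithm 1 (Envelope feedback $\alpha^\pi$, for $\bar\pi\le\pi_0$).** At time $t_k$ and state $x$:

1. Choose a minimizer $(w,\zeta)$ in (5) with $t=t_k$.
2. Set $y=x-\bar\pi B_2(w+\zeta)$.
3. Choose a minimizer $u$ of the left side of (4), and hold it until $t_{k+1}$.

Both minimizations have continuous objectives and can be taken over compact sets that vary continuously with the parameters. By Berge's maximum theorem and measurable selection, the choices can be made Borel in $x$. Thus $\alpha^\pi$ is an admissible pure strategy. Define $\beta^\pi$ by the same algorithm in the game with the players exchanged, whose limit value is $-V$.

The algorithm uses values of $V$ but no derivatives. We treat $V$ as known and do not address the cost of computing it.

### B. First-Order Certification

**Lemma 4 (One-step inequality).** Let $\bar\pi\le\pi_0$, and let $u$ be the action of Algorithm 1 at $(t_k,x)$. For every random $v$ with $\mathbb E|v|^2\le\gamma_2^2|x|^2$, the stage cost $c$ and next state $x'$ satisfy
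$$
\mathbb E\big[c+W(t_{k+1},x')\big]\le W(t_k,x)+Ch_k\bar\pi|x|^2 .
$$

*Proof.* We test (5) at $x'$ with a pair in which $w$ is moved towards $\mathbb Ev$ and $\zeta$ is shifted by a multiple of $v-\mathbb Ev$. The random displacement then cancels, and the added penalty is covered by $h_k\mathbb E|v|_{R_2}^2$. See Appendix B. ∎

**Theorem 1 (First-order bounds for all capacities).** Under Assumption 1, for all $\gamma_1,\gamma_2>0$, every partition and every $x_0$,
$$
|V_\pm^\pi-V(t_0,x_0)|\le C\bar\pi|x_0|^2 .
$$
If $\bar\pi\le\pi_0$, then also
$$
\operatorname{Gap}(\alpha^\pi,\beta^\pi)\le C\bar\pi|x_0|^2 .
$$

*Proof.* Let $\bar\pi\le\pi_0$ and fix an admissible $\beta$. Apply Lemma 4 conditionally on $x_k$, sum over $k$, and use (6) at $t_0$ and at $T$. This gives
$$
J(\alpha^\pi,\beta)\le V(t_0,x_0)+C\bar\pi\Big(\mathbb E|x_N|^2+\sum_kh_k\mathbb E|x_k|^2\Big).
$$
By Lemma 1 the last term is at most $C\bar\pi|x_0|^2$. Together with the same bound for the exchanged game, we obtain
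$$
V-C\bar\pi|x_0|^2\le\inf_\alpha J(\alpha,\beta^\pi)\le V_-^\pi\le V_+^\pi\le\sup_\beta J(\alpha^\pi,\beta)\le V+C\bar\pi|x_0|^2, \tag{7}
$$
where $V=V(t_0,x_0)$. Both claims follow. For $\bar\pi>\pi_0$, the value bound follows from $|J|+|V|\le C|x_0|^2$ after enlarging $C$. ∎

### C. Second-Order Certification

Consider the classical Riccati equation, written as
$$
-\dot P=A^\top P+PA+Q+PB_1K_1+PB_2K_2,\qquad P(T)=Q_T, \tag{8}
$$
with $K_1=-R_1^{-1}B_1^\top P$ and $K_2=R_2^{-1}B_2^\top P$.

**Assumption 2 (Capacity).** Equation (8) has a solution on $[t_0,T]$, and $\|K_i(t)\|\le\gamma_i$ for all $t$ and $i=1,2$.

**Theorem 2 (Second-order bounds).** Under Assumptions 1 and 2, $V(t,x)=x^\top P(t)x$. For every partition, the strategies $\alpha^R:u_k=K_1(t_k)x_k$ and $\beta^R:v_k=K_2(t_k)x_k$ satisfy
$$
|V_\pm^\pi-x_0^\top P(t_0)x_0|+\operatorname{Gap}(\alpha^R,\beta^R)\le C|x_0|^2\sum_kh_k^3\le C\bar\pi^2|x_0|^2 .
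$$

*Proof.* After completing squares, each player loses at most the square of its own sampling error. See Appendix C. ∎

The capacity condition of [1] is stated for a partition-dependent equation, the GRDE
$$
\begin{aligned}
-\dot P^\pi={}&A^\top P^\pi+P^\pi A+Q+P^\pi B_1K_1^\pi+P^\pi B_2K_2^\pi+\lambda\gamma_2^2I,\qquad P^\pi(T)=Q_T,\\
K_1^\pi={}&-R_1^{-1}B_1^\top P^\pi,\qquad K_2^\pi=(R_2+\lambda I)^{-1}B_2^\top P^\pi .
\end{aligned} \tag{9}
$$
Here $\lambda(t)=\max\{0,\lambda_{\max}(h_kB_2^\top P^\pi(t)B_2-R_2)\}$ on $[t_k,t_{k+1})$. The condition [1, Assumption 4] is $\|K_i^\pi(t)\|\le\gamma_i$ for all $t$ and $i=1,2$.

Under this condition, the strategies $(\alpha^d,\beta^d)$ of [1] have means $K_i^\pi(t_k)x_k$. Player 1 does not randomize. Player 2 spends its remaining budget on Gaussian noise when $\lambda(t_k)>0$, and does not randomize otherwise.

**Corollary 1 (The setting of [1]).** If (9) has a solution satisfying $\|K_i^\pi(t)\|\le\gamma_i$ for all $t$ and $i=1,2$, then
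$$
|V_\pm^\pi-x_0^\top P^\pi(t_0)x_0|+\operatorname{Gap}(\alpha^d,\beta^d)\le C\bar\pi^2|x_0|^2 .
$$

*Proof.* We have $0\le\lambda\le\bar\pi\|B_2\|^2\|P^\pi\|$. With the gain bounds, (9) gives $\|\dot P^\pi\|\le C(1+\|P^\pi\|)$. Hence $\|P^\pi\|\le C_0$, where $C_0$ depends only on the data.

If $\bar\pi\|B_2\|^2C_0\le\lambda_{\min}(R_2)$, then $\lambda\equiv0$. In that case (9) is (8), Assumption 2 holds, and $(\alpha^d,\beta^d)=(\alpha^R,\beta^R)$, so Theorem 2 applies. Otherwise $\bar\pi$ exceeds a positive constant depending only on the data, and the claim follows from Lemma 1. ∎

### D. Exact Saddle Points

For $z=(x,u,v)$, write the next state on interval $k$ as $E_kz$ and the stage cost as $z^\top S_kz$. Explicitly, with $E(s)=\big[e^{As},\ \int_0^se^{Ar}dr\,[B_1,B_2]\big]$,
$$
E_k=E(h_k),\qquad S_k=\int_0^{h_k}E(s)^\top QE(s)\,ds+h_k\operatorname{diag}(0,R_1,-R_2).
$$
Starting from $P_N=Q_T$, perform the following steps for $k=N-1,\dots,0$. Subscripts $x,u,v$ denote blocks.

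1. Set $M=S_k+E_k^\top P_{k+1}E_k$ and
$$
\eta_{1,k}=\max\{0,-\lambda_{\min}(M_{uu})\},\qquad \eta_{2,k}=\max\{0,\lambda_{\max}(M_{vv})\}.
$$
Let $e_{1,k}$ and $e_{2,k}$ be unit eigenvectors for $\lambda_{\min}(M_{uu})$ and $\lambda_{\max}(M_{vv})$.

2. Set $\widehat M=M+\operatorname{diag}\big((\eta_{2,k}\gamma_2^2-\eta_{1,k}\gamma_1^2)I,\ \eta_{1,k}I,\ -\eta_{2,k}I\big)$ and solve
$$
\begin{bmatrix}\widehat M_{uu}&\widehat M_{uv}\\ \widehat M_{vu}&\widehat M_{vv}\end{bmatrix}
\begin{bmatrix}K_{1,k}\\K_{2,k}\end{bmatrix}
=-\begin{bmatrix}\widehat M_{ux}\\ \widehat M_{vx}\end{bmatrix}. \tag{10}
$$

3. Set $P_k=Z^\top\widehat MZ$, where $Zx=(x,K_{1,k}x,K_{2,k}x)$.

We say that the *discrete capacity condition* holds if these steps can be carried out with $\|K_{i,k}\|\le\gamma_i$ for all $i,k$.

**Theorem 3 (Exact solution).**

(i) Under the discrete capacity condition, $V_+^\pi=V_-^\pi=x_0^\top P_0x_0$. A saddle point is obtained when Player $i$ plays
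$$
K_{i,k}x_k+\mathbb I_{\{\eta_{i,k}>0\}}\sqrt{\gamma_i^2|x_k|^2-|K_{i,k}x_k|^2}\;\varepsilon_{i,k}\,e_{i,k}, \tag{11}
$$
where the $\varepsilon_{i,k}$ are independent fair signs.

(ii) If Assumption 2 holds with strict inequalities, then for all sufficiently small $\bar\pi$ the discrete capacity condition holds and every $\eta_{i,k}$ vanishes. The saddle point (11) is then pure.

*Proof.* The multipliers make the stage payoff convex-concave, and the noise in (11) lies in a null direction of the corresponding diagonal block. Part (ii) follows by induction from Theorem 2. See Appendix D. ∎

**Remark 1 (A randomized instance).** Take one step of length $1$ in dimension one, with $A=Q=0$, $B_1=B_2=Q_T=R_1=\gamma_1=1$, $R_2=1/2$ and $\gamma_2=2$. The recursion gives $\eta_{2,0}=1/2$, the actions $u=-x_0$ and $v=x_0\pm\sqrt3\,|x_0|$, and the value $3x_0^2$.

## V. Sharpness Examples

We use two games on $[0,1]$, with equispaced partitions of step $h=1/N$. Both satisfy the stronger matrix assumptions of [1].

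- **Game $\mathbf G_1$.** The state is $x=(s,z)\in\mathbb R^2$, with $\dot s=-s$ and $\dot z=u+v$. The parameters are $Q=Q_T=I$, $R_1=1/2$, $R_2=1/4$, $\gamma_1=1$ and $\gamma_2=2$.
- **Game $\mathbf G_2$.** The state is scalar, with $\dot x=u+v$. The parameters are $Q=Q_T=1$, $R_1=1/2$, $R_2=1$ and $\gamma_1=\gamma_2=3$.

**Theorem 4 (Lower bounds).**

(i) In $\mathbf G_1$ with $x_0=(0,1)$, as $h\to0$,
$$
V_\pm^\pi=V(0,x_0)-\frac{7e^2+3}{8}\,h+\mathcal O(h^2).
$$

(ii) In $\mathbf G_1$ with $x_0=(1,0)$ and $N\ge4$, every pure $\beta$ satisfies $\inf_\alpha J(\alpha,\beta)\le V_-^\pi-h/50$. Hence $\operatorname{Gap}(\alpha,\beta)\ge h/50$ for every $\alpha$ and every pure $\beta$.

(iii) $\mathbf G_2$ satisfies Assumption 2 strictly. With $x_0=1$, there is $c_0>0$ such that, for all small $h$,
$$
V_-^\pi-V(0,x_0)\ge c_0h^2,\qquad \operatorname{Gap}(\alpha^R,\beta^R)\ge c_0h^2 .
$$

*Proof.* Pure play by Player 2 in $\mathbf G_1$ reduces to a one-player problem with a convex value. In case (ii) this value has a corner at $z=0$, where one random sign gains a fixed multiple of $h$. In $\mathbf G_2$ the stage error can be computed exactly. See Appendix E. ∎

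By (7), a player who gives up randomization loses at most $\mathcal O(\bar\pi)$. Part (ii) shows that a loss of this order can occur.

## VI. Conclusions

For ZSLQDGs with positive definite control weights, the worst-case value error caused by commitment delay is of order $\bar\pi$ for arbitrary capacities, and of order $\bar\pi^2$ under the capacity condition. Pure Markov strategies achieve gaps of the same orders. Under strict capacity, randomization brings no advantage once the delay is small. Under saturation, it can bring an advantage of order $\bar\pi$. We have not treated different sampling grids for the two players, or closed-form saddle points when the discrete capacity condition fails.

## References

[1] T. Xu, W. Xi, and J. He, "Near-optimal mixed strategy for zero-sum linear-quadratic differential games," arXiv:2605.30886, 2026.

[2] T. Xu, W. Xi, and J. He, "Near-optimal mixed strategy for zero-sum differential games," arXiv:2308.01144, 2026.

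[3] T. Xu, W. Xi, and J. He, "Differential game with mixed strategies: A weak approximation approach," *Proc. IEEE CDC*, pp. 5216–5221, 2023.

[4] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[5] R. Buckdahn, J. Li, and M. Quincampoix, "Value function of differential games without Isaacs conditions. An approach with nonanticipative mixed strategies," *Int. J. Game Theory*, vol. 42, pp. 989–1020, 2013.

[6] S. Sorin, "Limit value of dynamic zero-sum games with vanishing stage duration," arXiv:1603.09089, 2016.

[7] P. E. Souganidis, "Approximation schemes for viscosity solutions of Hamilton–Jacobi equations," *J. Differential Equations*, vol. 59, pp. 1–43, 1985.

[8] G. E. Ivanov and V. A. Kazeev, "Minimax algorithm for constructing an optimal control strategy in differential games with a Lipschitz payoff," *Zh. Vychisl. Mat. Mat. Fiz.*, vol. 51, pp. 594–619, 2011.

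[9] A. Alla and F. Mayer, "Linear error bounds for HJB equations in finite horizon control problems," arXiv:2602.15215, 2026.

[10] L. Bourdin and E. Trélat, "Linear-quadratic optimal sampled-data control problems: Convergence result and Riccati theory," *Automatica*, vol. 79, 2017.

[11] A. Friedman, *Differential Games*. Wiley, 1971.

[12] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[13] G. G. Garnysheva and A. I. Subbotin, "Strategies of minimax aiming in the direction of the quasigradient," *J. Appl. Math. Mech.*, vol. 58, 1994.

[14] F. H. Clarke, Yu. S. Ledyaev, and A. I. Subbotin, "Universal feedback control via proximal aiming in problems of control under disturbance and differential games," *Proc. Steklov Inst. Math.*, vol. 224, pp. 149–168, 1999.

[15] D. Mannini and J. B. Rawlings, "Disturbance attenuation regulator II: Stage bound finite horizon solution," arXiv:2601.10869, 2026.

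[16] R. Isaacs, *Differential Games*. Wiley, 1965.

[17] L. C. Evans and P. E. Souganidis, "Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations," *Indiana Univ. Math. J.*, vol. 33, pp. 773–797, 1984.

## Appendix A. Proof of Lemma 2

We use the following result of [17]. Consider a finite-horizon game with compact control sets, whose dynamics and costs are bounded, uniformly continuous, and Lipschitz in the state. Its two values in nonanticipative strategies satisfy their dynamic programming principles and are viscosity solutions of their Isaacs equations. The values coincide if the two Hamiltonians do.

The vector field in (2) is globally Lipschitz in $y$ and vanishes at $y=0$. Trajectories starting in a bounded set therefore stay in a bounded set. Composing the dynamics and costs with the projection onto a sufficiently large ball leaves these trajectories and their costs unchanged. It also keeps $a$ and $b$ separated, so the Hamiltonians coincide. Thus the cited result applies to (2).

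In particular, dynamic programming gives, for every fixed $b(\cdot)$ and $y(t)=y$,
$$
\inf_{a(\cdot)}\Big\{\int_t^{t+h}\ell\big(y(s),\gamma_1|y(s)|a(s),\gamma_2|y(s)|b(s)\big)ds+V(t+h,y(t+h))\Big\}\le V(t,y). \tag{12}
$$

*Proof of (i).* The trajectory from $0$ stays at $0$ and has zero cost. Fix $a(\cdot)$ and $b(\cdot)$. By Grönwall's inequality, the trajectories from $x$ and $y$ are bounded by $C|x|$ and $C|y|$, and differ by at most $C|x-y|$. Their total costs therefore differ by at most $L(|x|+|y|)|x-y|$. This bound is uniform in the controls, so it passes to the value.

*Proof of (ii).* If $x=0$, then $y=0$, $w=0$, and the claim is trivial. Otherwise put $h=h_k$ and $b\equiv w/(\gamma_2|x|)$. Choose $a(\cdot)$ within $h\bar\pi|x|^2$ of the infimum in (12), with $t=t_k$. Let $u(s)=\gamma_1|x|a(s)$, and let $\bar u$ be its average over $[t_k,t_{k+1}]$. Then $|\bar u|\le\gamma_1|x|$.

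On this interval $|y(s)-x|\le C_\kappa\bar\pi|x|$. Replacing $y(s)$ by $x$ in (2) therefore changes the velocity by at most $C_\kappa\bar\pi|x|$, and the running cost by at most $C_\kappa\bar\pi|x|^2$. Since $f$ is affine in $u$,
$$
|y(t_{k+1})-y-hf(x,\bar u,w)|\le C_\kappa h\bar\pi|x| .
$$
Since $\ell$ is convex in $u$, Jensen's inequality shows that the integral in (12) is at least $h\ell(x,\bar u,w)-C_\kappa h\bar\pi|x|^2$. Inserting these two estimates in (12) and using (3) proves (4). ∎

## Appendix B. Proof of Lemma 4

If $x=0$, then $u=0$ and $v=0$ almost surely, and both sides vanish. Assume $x\ne0$. Let $(w,\zeta,y,u)$ be as in Algorithm 1, and put
$$
h=h_k,\qquad\theta=h/\bar\pi\in(0,1],\qquad m=\mathbb Ev,\qquad\xi=v-m,\qquad n=|x|+|u|+|v| .
$$
Then $|m|\le\gamma_2|x|$ and $\mathbb En^2\le C|x|^2$.

*Step 1: The auxiliary state.* Let $y^+=y+hf(x,u,w)$. This point is deterministic, and $|y^+|\le C|x|$. Lemma 3 gives $|y-x|\le C\bar\pi|x|$. By the choice of $u$ and (4),
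$$
h\ell(x,u,w)+V(t_{k+1},y^+)\le V(t_k,y)+Ch\bar\pi|x|^2. \tag{13}
$$

*Step 2: A feasible pair at the next state.* Define
$$
\hat w=(1-\theta)w+\theta m,\qquad w'=\min\{1,|x'|/|x|\}\,\hat w,\qquad \zeta'=\zeta+\theta\xi .
$$
Since $|\hat w|\le\gamma_2|x|$, we have $|w'|\le\gamma_2|x'|$. Thus $(w',\zeta')$ is feasible in (5) at $x'$, for every realization of $v$. Moreover,
$$
|w'|_{R_2}\le|\hat w|_{R_2},\qquad |w'-\hat w|\le\gamma_2|x'-x|\le Chn .
$$
From $\bar\pi(\hat w+\zeta')=\bar\pi(w+\zeta)+h(v-w)$ we get the exact identity
$$
x+hf(x,u,v)-\bar\pi B_2(\hat w+\zeta')=y^+ .
$$
Together with (1), this gives $|x'-\bar\pi B_2(w'+\zeta')-y^+|\le Ch\bar\pi n$. By (3) and (5),
$$
W(t_{k+1},x')\le V(t_{k+1},y^+)+\bar\pi|\hat w|_{R_2}^2+\bar\pi|\zeta'|_{R_2}^2+Ch\bar\pi n^2. \tag{14}
$$

*Step 3: The penalties.* Convexity gives
$$
\bar\pi|\hat w|_{R_2}^2\le(\bar\pi-h)|w|_{R_2}^2+h|m|_{R_2}^2 .
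$$
Since $\zeta$ is deterministic, $\mathbb E\xi=0$ and $\bar\pi\theta^2\le h$,
$$
\bar\pi\,\mathbb E|\zeta'|_{R_2}^2\le\bar\pi|\zeta|_{R_2}^2+h\,\mathbb E|\xi|_{R_2}^2 .
$$
On the other hand, (1) gives
$$
\mathbb Ec\le h\big(x^\top Qx+|u|_{R_1}^2-|m|_{R_2}^2-\mathbb E|\xi|_{R_2}^2\big)+Ch^2|x|^2 .
$$

*Step 4: Cancellation.* Take expectations in (14) and add the bound on $\mathbb Ec$. The terms in $m$ and $\xi$ cancel, leaving
$$
\mathbb E[c+W(t_{k+1},x')]\le h\ell(x,u,w)+V(t_{k+1},y^+)+\bar\pi|w|_{R_2}^2+\bar\pi|\zeta|_{R_2}^2+Ch\bar\pi|x|^2 .
$$
The claim now follows from (13), because $V(t_k,y)+\bar\pi|w|_{R_2}^2+\bar\pi|\zeta|_{R_2}^2=W(t_k,x)$. ∎

## Appendix C. Proof of Theorem 2

The gain bounds and (8) give $\|\dot P\|\le C(1+\|P\|)$. Hence $P$, $\dot P$ and $\dot K_i$ are bounded in terms of the data. Differentiating $x^\top Px$ along each sample path and using (8) shows that every admissible pair satisfies
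$$
J=x_0^\top P(t_0)x_0+\mathbb E\int_{t_0}^T\Big(|u-K_1(t)x(t)|_{R_1}^2-|v-K_2(t)x(t)|_{R_2}^2\Big)dt. \tag{15}
$$
All terms are integrable by Lemma 1.

The strategies $\alpha^R,\beta^R$ are admissible by Assumption 2. Under $\alpha^R$, for $t\in[t_k,t_{k+1})$, estimate (1) gives
$$
|u_k-K_1(t)x(t)|\le Ch_k(|x_k|+|v_k|).
$$
Discard the nonpositive term in (15) and apply Lemma 1. For every admissible $\beta$,
$$
J(\alpha^R,\beta)\le x_0^\top P(t_0)x_0+C|x_0|^2\sum_kh_k^3 .
$$
The symmetric argument bounds $J(\alpha,\beta^R)$ from below. The estimates of the theorem follow as in (7).

Letting $\bar\pi\to0$ and comparing with Theorem 1 gives $V(t_0,x_0)=x_0^\top P(t_0)x_0$. The same argument applies from every initial time. ∎

## Appendix D. Proof of Theorem 3

*Proof of (i).* Fix $k$ and omit it from the gains and multipliers. The actions (11) are admissible, and they exhaust the budget of Player $i$ when $\eta_i>0$.

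Put $\tilde u=u-K_1x$ and $\tilde v=v-K_2x$. By (10), the stage cost plus $x'^\top P_{k+1}x'$ equals
$$
\begin{aligned}
z^\top Mz={}&x^\top P_kx+\tilde u^\top\widehat M_{uu}\tilde u+2\tilde u^\top\widehat M_{uv}\tilde v+\tilde v^\top\widehat M_{vv}\tilde v\\
&-\eta_1\big(|u|^2-\gamma_1^2|x|^2\big)+\eta_2\big(|v|^2-\gamma_2^2|x|^2\big),
\end{aligned}
$$
where $\widehat M_{uu}\succeq0\succeq\widehat M_{vv}$.

Suppose Player 1 uses (11), and condition on $x$. Then $\widehat M_{uu}\tilde u=0$, and the term in $\eta_1$ has mean zero. The cross term also has mean zero, because $\tilde u$ is centered and independent of $v$. The two remaining terms in $v$ have nonpositive mean for every admissible law. Hence $\mathbb E[z^\top Mz\mid x]\le x^\top P_kx$.

The reverse inequality holds in the same way when Player 2 uses (11). Summing over $k$ proves (i).

*Proof of (ii).* We use backward induction. Suppose the discrete capacity condition holds at all steps after $k$. By (i), the game starting at $t_{k+1}$ has value $x^\top P_{k+1}x$. Theorem 2, applied from $t_{k+1}$, gives
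$$
\|P_{k+1}-P(t_{k+1})\|\le C\bar\pi^2,
$$
with $C$ independent of $k$. For $k=N-1$ this is trivial.

With $h=h_k$, the definitions of $E_k$ and $S_k$ now give, uniformly in $k$,
$$
\begin{gathered}
M_{uu}=hR_1+\mathcal O(h^2),\qquad M_{vv}=-hR_2+\mathcal O(h^2),\qquad M_{uv}=\mathcal O(h^2),\\
M_{ux}=hB_1^\top P_{k+1}+\mathcal O(h^2),\qquad M_{vx}=hB_2^\top P_{k+1}+\mathcal O(h^2).
\end{gathered}
$$
For small $\bar\pi$, both multipliers therefore vanish and (10) has a unique solution, with $K_{i,k}=K_i(t_{k+1})+\mathcal O(\bar\pi)$. Since $\max_t\|K_i(t)\|<\gamma_i$, we get $\|K_{i,k}\|\le\gamma_i$ for $\bar\pi$ below a threshold independent of $k$. This completes the induction. ∎

## Appendix E. Proof of Theorem 4

### Reduction of $\mathbf G_1$

The coordinate $s$ is uncontrolled and contributes a constant to $J$, which we omit. Let $\rho_k(z)=(s(t_k)^2+z^2)^{1/2}$. Define $F_N(z)=z^2$ and
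$$
G_k(z,w)=\int_0^h(z+\sigma w)^2d\sigma+F_{k+1}(z+hw),\qquad
F_k(z)=\max_{|w|\le\rho_k(z)}\Big\{G_k(z,w)-\frac h2w^2\Big\}. \tag{16}
$$
The stage cost plus the continuation $F_{k+1}$ is
$$
G_k(z,u+v)+\frac h2u^2-\frac h4v^2. \tag{17}
$$

*Step 1: Each $F_k$ is even and convex.* Evenness is immediate. Suppose $F_{k+1}$ is convex, so that it is nondecreasing in $|z|$. For $z,w\ge0$ we have $G_k(z,w)\ge G_k(z,-w)$. For $z\ge0$ we may therefore take $w=b\rho_k(z)$ in (16), with $b\in[0,1]$. The objective becomes
$$
\int_0^h\Big[\Big(1-\frac{b^2}2\Big)z^2+2\sigma bz\rho_k+\sigma^2b^2\rho_k^2-\frac{b^2}2s(t_k)^2\Big]d\sigma+F_{k+1}(z+hb\rho_k).
$$
Each term is convex and nondecreasing in $z\ge0$, and so is the maximum over $b$. Its even extension is convex.

*Step 2: A pure strategy of Player 2 guarantees at most $F_k(z)$.* Against a pure strategy, $v$ is a known function of the state, so $u=-v/2$ is admissible. With $w=v/2$, expression (17) equals $G_k(z,w)-hw^2/2\le F_k(z)$. The claim follows by backward induction.

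*Step 3: Player 2 can guarantee $F_k(z)$.* Write $G=G_k(z,\cdot)$, which is convex, and $\rho=\rho_k(z)$. Let $w_*$ be a maximizer in (16), chosen measurably in $z$, and let $p\in\partial G(w_*)$. For $|w|\le\rho$,
$$
p(w-w_*)\le G(w)-G(w_*)\le\frac h2(w^2-w_*^2).
$$
Hence
$$
w_*\ \text{ maximizes }\ pw-\frac h2w^2\ \text{ on }[-\rho,\rho]. \tag{18}
$$
Let Player 2 play $v=2w_*$. For $|u|\le\rho$, the subgradient inequality and (18) at $w=-u$ show that (17) is at least
$$
G(w_*)+p(u+w_*)+\frac h2u^2-hw_*^2\ge G(w_*)-\frac h2w_*^2=F_k(z).
$$
Expression (17) is convex in $u$, and every admissible law has $|\mathbb Eu|\le\rho$. By Jensen's inequality the bound extends to random $u$. The claim follows by backward induction.

### Proof of (i)

Here $s\equiv0$ and $\rho_k=|z|$. Suppose $F_{k+1}=q_{k+1}z^2$ with $q_{k+1}\ge1$. For $z>0$, the objective in (16) has derivative at least $2hq_{k+1}z-hw>0$ on $0\le w\le z$. Thus $w_*=z$ and $F_k=q_kz^2$, where
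$$
q_k=(1+h)^2q_{k+1}+\frac h2+h^2+\frac{h^3}3,\qquad q_N=1 .
$$
These numbers are bounded uniformly in $N$.

Let Player 1 play $u=-z$. For small $h$, (17) is concave in $v$. For $z>0$, its derivative at $v=2z$ is at least $2hq_{k+1}z-hz>0$. Since $\mathbb Ev\le2z$, its expectation is at most its value at $v=2z$, which is $F_k(z)$. The case $z<0$ is symmetric and $z=0$ is trivial. Together with Step 3, this gives $V_\pm^\pi=q_0$.

Put $c_h=(1/2+h+h^2/3)/(2+h)=1/4+3h/8+\mathcal O(h^2)$. Solving the recursion,
$$
q_0=(1+c_h)(1+h)^{2/h}-c_h=\frac{5e^2-1}4-\frac{7e^2+3}8h+\mathcal O(h^2).
$$
By Theorem 1, the constant term is $V(0,x_0)$.

### Proof of (ii)

Here $\rho_k\ge1/e$. By (16), $F_1(z)$ is the maximum of
$$
\int_h^1\big(z(t)^2-w(t)^2/2\big)dt+z(1)^2,\qquad \dot z=w,\quad z(h)=z,
$$
over step controls with $|w_k|\le\rho_k(z_k)$. The control $w\equiv1/e$ and the bound $\tau:=1-h\ge3/4$ give
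$$
F_1(0)\ge e^{-2}(\tau^2-\tau/2)\ge\frac{3}{16e^2}.
$$

By Step 1, there is a nonnegative optimal control from $z=0$. Its path $z_*$ is nondecreasing, so $F_1(0)\le2z_*(1)^2$ and hence $z_*(1)>1/10$. The same control is admissible from any $z>0$, and the payoff increases by at least $2zz_*(1)$. By evenness,
$$
F_1(z)\ge F_1(0)+|z|/5 .
$$

The function $G=G_0(0,\cdot)$ is therefore even and convex, with $G(w)\ge G(0)+h|w|/5$. It follows that (16), at $k=0$ and $z=0$, has a maximizer $w_*>0$, and that any $p\in\partial G(w_*)$ satisfies $p\ge h/5$. Since $\rho_0(0)=1$, (18) gives $w_*=\min\{1,p/h\}$. Thus $w_*\ge1/5$ and $p\ge hw_*$.

Let Player 2 start with $v=\pm2w_*$, each with probability $1/2$, and then follow Step 3. For every $u$, evenness and convexity give
$$
\mathbb E\,G(u+v)\ge G(2w_*)\ge G(w_*)+hw_*^2 .
$$
By (17), this strategy guarantees at least
$$
G(w_*)=F_0(0)+\frac h2w_*^2\ge F_0(0)+\frac h{50}.
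$$
By Step 2, a pure strategy guarantees at most $F_0(0)$. This proves the first claim. The gap bound follows because $\sup_{\beta'}J(\alpha,\beta')\ge V_-^\pi$ for every $\alpha$.

### Proof of (iii)

In $\mathbf G_2$, equation (8) has the solution $P\equiv1$, with $K_1=-2$ and $K_2=1$. Assumption 2 therefore holds strictly. By (15), $J-V(0,x_0)=\sum_k\mathbb ED_k$, where direct integration gives
$$
D_k=h\Big[\frac12(u+2x_m)^2-(v-x_m)^2\Big]+\frac{h^3}{12}(u+v)^2,\qquad x_m=x_k+\frac h2(u+v).
$$

Let Player 2 play $v=\bar x:=x_k/(1+h/2)$, and write $u=-2\bar x+r$. Then $x_m=\bar x+hr/2$. For every $r$,
$$
D_k=hr^2\Big[\frac{(1+h)^2}2-\frac{h^2}4\Big]+\frac{h^3}{12}(r-\bar x)^2\ge\frac{h^3}{12}\big(r^2+(r-\bar x)^2\big)\ge\frac{h^3\bar x^2}{24}.
$$
Admissibility gives $\mathbb Ex_{k+1}^2\ge(1-12h)\mathbb Ex_k^2$. Hence $\mathbb Ex_k^2\ge e^{-24}$ for $h\le1/24$. Summing over the $1/h$ steps proves the value bound.

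For the gap, let Player 2 use $\beta^R$, so that $v=x_k$. Under $\alpha^R$ we have $D_k=h^3x_k^2/3$ and $x_k=(1-h)^k$. Thus $J(\alpha^R,\beta^R)\ge V(0,x_0)+c_0h^2$ for some $c_0>0$. The admissible deviation $u=(-2+h)x_k$ gives
$$
D_k=\big(-h^3/6+\mathcal O(h^4)\big)x_k^2\le0
$$
for small $h$, so its cost is at most $V(0,x_0)$. Hence $\operatorname{Gap}(\alpha^R,\beta^R)\ge c_0h^2$. ∎
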